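# Dense nonuniqueness and generically slow penalty convergence for an elliptic MPEC with $L^2$ data

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many solutions the subproblems of the smooth penalty approach of Hintermüller and Kopacka have for typical data, and whether these solutions converge at some rate. We consider optimal control of the obstacle problem for the Laplacian in two or three dimensions, with zero obstacle and constant, possibly infinite, control bounds $a<0<b$. The load and the desired state vary in $L^2\times L^2$. For a dense set of smooth data, the global solutions form a Cantor set. For Baire generic data the global solution is unique, but no local solution is isolated and none satisfies a quadratic growth condition. For such data the number of local solutions of the subproblems tends to infinity. Their global solutions form no continuous path and, along a sequence of penalty parameters, converge more slowly than a rate prescribed in advance. Without control constraints, the generic results on isolation, growth and convergence extend to general $H^2$ obstacles, at solutions that touch the obstacle.

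**Keywords** Optimal control · Obstacle problem · MPEC · Penalty method · Nonuniqueness · Quadratic growth · Baire category

## 1 Introduction and problem formulation

This paper concerns the solution set of the problem $(\mathcal P)$:

$$
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{over } y\in V,\ u\in U_{ad},\\
\text{s.t.}\quad & y\in K,\qquad (\nabla y,\nabla(w-y))\ge (u+f,w-y)\quad\forall w\in K .
\end{aligned}
$$

The bounded domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a convex polyhedron or of class $C^{1,1}$. We write $V=H_0^1(\Omega)$, $K=\{w\in V:w\ge0\}$ and
$$U_{ad}=\{u\in L^2(\Omega):a\le u\le b\},$$
with constants $-\infty\le a<0<b\le\infty$. The norm and scalar product are those of $L^2(\Omega)$, and $\nu>0$ is fixed. The *data* $d=(f,y_d)$ vary in $D=L^2(\Omega)\times L^2(\Omega)$. We call them *smooth* if both components belong to $C^\infty(\bar\Omega)$.

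Hintermüller and Kopacka [6] approximate $(\mathcal P)$ by subproblems $(\mathcal P_\alpha)$, $\alpha>0$, in which the variational inequality is replaced by
$$-\Delta y-\tfrac1\alpha\max\nolimits_{\varepsilon(\alpha)}(0,-y)=u+f,\qquad y\in V. \tag{1.1}$$
They use three regularizations. The global ones, $\max^g_\varepsilon(0,r)$ and $\max^G_\varepsilon(0,r)$, vanish for $r\le0$ and equal $r-\varepsilon/2$ for $r\ge\varepsilon$. On $(0,\varepsilon)$ they equal $r^2/(2\varepsilon)$ and $r^3/\varepsilon^2-r^4/(2\varepsilon^3)$, respectively. The local one is $\max^l_\varepsilon(0,r)=\max^g_{2\varepsilon}(0,r+\varepsilon)$. We fix one of the three, together with a positive function $\varepsilon(\alpha)$ as in [6, Assumption 2.1]. Thus $\varepsilon(\alpha)$ is bounded in the global cases, and $\varepsilon(\alpha)/\alpha\to0$ as $\alpha\to0$ in the local case.

The algorithms of [6] follow a solution of $(\mathcal P_\alpha)$ by continuation in $\alpha$, and the experiments there suggest state errors of order $\alpha$ or $\alpha^{1/2}$. Later work explains such behavior under additional hypotheses on the solution. Second order sufficient conditions were derived in [5, 8], path-following was analyzed in [9], and convergence rates were obtained in [13]. The finite element estimates of [10] assume quadratic growth.

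One may expect these hypotheses to hold for most data. After discretization the feasible set is a finite union of polyhedra and $J$ is strongly convex. Hence there are finitely many local solutions, each with quadratic growth. We show that the situation in $D$ is the opposite. As usual, a property is *generic* if it holds on a countable intersection of dense open sets.

- For a dense set of smooth data, the global solutions of $(\mathcal P)$ form a Cantor set (Theorem 3.6).
- For generic $d\in D$, no local solution is isolated or has quadratic growth. The number of local solutions of $(\mathcal P_\alpha)$ tends to infinity, and a prescribed convergence rate fails for the global solutions (Theorem 4.1).
- For every $m$ there are $C^m$ data and $\theta>0$ such that $(\mathcal P_\alpha)$ has at least $2^{\alpha^{-\theta}}$ local solutions for all small $\alpha$ (Theorem 3.4).

The closest earlier result known to us is due to Christof and Hafemeyer [4]; see also Pighin [12]. They view tracking problems as metric projections, and their theorem yields *some* data for which $(\mathcal P)$, without control constraints, has two global solutions. They point out that their argument does not show how often this happens. Uniqueness under sign or smallness conditions is proved in [1, 5]. For metric projections, generic uniqueness goes back to Stechkin [14], and Zamfirescu [15] proved dense nonuniqueness for the projection onto a *generic* compact set. Here the set is fixed by the obstacle problem, and density comes from an explicit local construction.

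Section 2 collects properties of local solutions. Section 3 constructs data with many global solutions and inserts them into an arbitrary problem. The generic result is proved in Sect. 4, and other obstacles are treated in Sect. 5. Three auxiliary facts are proved in the Appendix.

## 2 Local solutions and their dependence on the data

Let $S(g)=S_0(g)$ and $S_\alpha(g)$ denote the solutions of the variational inequality and of (1.1) with right-hand side $g\in L^2(\Omega)$. Let $G$ be the inverse of the Dirichlet operator $-\Delta$. By the regularity theory in [7], $y=S(g)$ if and only if
$$y\in H^2(\Omega)\cap V,\qquad y\ge0,\qquad \xi:=-\Delta y-g\ge0,\qquad \xi y=0. \tag{2.1}$$
Since $\Delta y=0$ a.e. on $\{y=0\}$, we have $-\Delta y=g\chi_{\{y>0\}}$. Hence $\|y\|_{C^{0,1/2}(\bar\Omega)}\le C\|g\|$. Moreover,
$$g_k\rightharpoonup g\ \text{ in }L^2(\Omega)\quad\Longrightarrow\quad S_{\alpha_k}(g_k)\to S_\alpha(g)\ \text{ in }V, \tag{2.2}$$
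provided that $\alpha_k\equiv\alpha$ or $\alpha_k\to\alpha=0$. The first case follows from monotonicity, and the second is [6, Theorem 2.3]. For $\alpha_k\equiv0$ the Hölder bound also gives uniform convergence.

We set
$$j_{d,\alpha}(u)=\tfrac12\|S_\alpha(u+f)-y_d\|^2+\tfrac\nu2\|u\|^2,\qquad j_d=j_{d,0},\qquad(\mathcal P_0)=(\mathcal P).$$
A *local solution* of $(\mathcal P_\alpha)$ is a local minimizer of $j_{d,\alpha}$ on $U_{ad}$ in the $L^2$ topology.

**Lemma 2.1** *Let $\mathcal C\subset U_{ad}$ be nonempty and weakly sequentially closed. Then $j_{d,\alpha}$ attains its minimum on $\mathcal C$. Let $d_k\to d$, and let $\alpha_k\equiv\alpha$ or $\alpha_k\to\alpha=0$. Then the minimal values converge, and every sequence of minimizers $u_k$ of $j_{d_k,\alpha_k}$ has a subsequence converging in $L^2(\Omega)$ to a minimizer of $j_{d,\alpha}$.*

*Proof* Existence follows from (2.2) by the direct method. Comparison with a fixed element of $\mathcal C$ shows that $\{u_k\}$ is bounded. Along a subsequence $u_k\rightharpoonup u\in\mathcal C$, and (2.2) gives
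$$j_{d,\alpha}(u)\le\liminf j_{d_k,\alpha_k}(u_k)\le\limsup j_{d_k,\alpha_k}(u_k)\le j_{d,\alpha}(w)\qquad\forall w\in\mathcal C.$$
Thus $u$ is a minimizer. Taking $w=u$ gives convergence of the values and of $\|u_k\|$, hence strong convergence. ∎

By a *control ball* $\mathcal B$ we mean either $L^2(\Omega)$ or a closed ball in $L^2(\Omega)$ of positive radius with center in $U_{ad}$. Let $M_\alpha(d,\mathcal B)$ be the set of minimizers of $j_{d,\alpha}$ on $\mathcal B\cap U_{ad}$, and write $M=M_0$.

**Definition 2.2** A control ball $\mathcal B$ is a *well* for $d$ if $M(d,\mathcal B)$ lies in the interior of $\mathcal B$. The set of such data is denoted by $W(\mathcal B)$.

Clearly $W(L^2(\Omega))=D$. By Lemma 2.1, $W(\mathcal B)$ is open, and every well contains a local solution of $(\mathcal P_\alpha)$ for all small $\alpha\ge0$.

**Lemma 2.3** *For every control ball $\mathcal B$, the data for which $M(d,\mathcal B)$ is a singleton form a $G_\delta$ set that contains a dense set of smooth data.*

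*Proof* By Lemma 2.1, the condition $\operatorname{diam}M(d,\mathcal B)<1/k$ is open. This gives the $G_\delta$ property.

Fix smooth data $d$. Choose $e_k\in C_c^\infty(\Omega)$ with dense span in $L^2(\Omega)$ and $\|e_k\|_{C^k}\le2^{-k}$. For $t\in\ell^2$, the function $e(t)=\sum t_ke_k$ is smooth. The map
$$t\mapsto\min_{u\in\mathcal B\cap U_{ad}}\big[j_d(u)-(e(t),S(u+f))\big]$$
is concave and continuous, and the minimizers are those for the data $(f,y_d+e(t))$. By Mazur's theorem [11, Theorem 1.20], it is Gâteaux differentiable on a dense subset of $\ell^2$. Each optimal state $y$ gives the supergradient $(-(e_k,y))_k$, so at a point of differentiability the optimal state is unique. By (2.1), the controls in $\mathcal B\cap U_{ad}$ with that state form a convex set. It has only one element of least norm. ∎

**Lemma 2.4** *For every $\Lambda>0$ there is $C_0$ with the following property. If $u$ is a local solution of $(\mathcal P)$ and $\|u\|+\|d\|\le\Lambda$, then $|u|\le C_0$ a.e., and*
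$$\|u\|_{L^\infty(B_r(x))}\le C_0\big(r^{-n}\|u\|_{L^1(B_{2r}(x))}+r^{1/2}\big)\qquad\text{whenever }B_{2r}(x)\subset\Omega. \tag{2.3}$$
*Furthermore, $u=0$ a.e. on $\{\xi>0\}$.*

*Proof* Let $y$ be the state of $u$. We use Barbu's adapted penalization [2]. Let $u_\alpha$ minimize $j_{d,\alpha}+\frac12\|\cdot-u\|^2$ over the admissible controls in a small ball about $u$. As in Lemma 2.1, $u_\alpha\to u$, so the ball constraint is eventually inactive. As in [6, Theorem 3.3], there is $p_\alpha\in V$ with
$$-\Delta p_\alpha+\tfrac1\alpha\max\nolimits_\varepsilon'(0,-y_\alpha)p_\alpha=y_d-y_\alpha,\qquad(\nu u_\alpha-p_\alpha+u_\alpha-u,w-u_\alpha)\ge0\quad\forall w\in U_{ad}.$$
The zeroth order coefficient is nonnegative. Thus $p_\alpha$ is bounded in $V$, and Kato's inequality gives $-\Delta|p_\alpha|\le|y_d-y_\alpha|$. A weak limit $p\in V$ satisfies
$$u=P_{[a,b]}(p/\nu),\qquad-\Delta|p|\le|y_d-y|,$$
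where $P_{[a,b]}$ is the pointwise projection.

The function $q=G|y_d-y|$ is bounded in $C^{0,1/2}(\bar\Omega)$ in terms of $\Lambda$, and $|p|-q\in V$ is subharmonic. Hence $|p|\le q\le C$. The mean value inequality for $|p|-q$ gives (2.3) with $p$ in place of $u$. Since $a<0<b$ and $p$ is bounded, we have $\nu|u|\le|p|\le C|u|$. Both estimates for $u$ follow.

Finally, for $0<t<1$ the control $u-t\operatorname{sign}(u)\min(|u|,\xi)$ is admissible and has state $y$, by (2.1). Its norm is smaller than that of $u$ unless $\min(|u|,\xi)=0$ a.e. ∎

## 3 Problems with many global solutions

### 3.1 An explicit construction

We first construct data for which lifting the state to a given profile costs exactly as much as it gains.

**Definition 3.1** Let $\phi\in W^{2,\infty}(\Omega)$ be positive on an open ball compactly contained in $\Omega$, and zero elsewhere. Set
$$F=\big((\Delta\phi)^2+\phi^2/\nu\big)^{1/2},\qquad v=F-\Delta\phi,\qquad z=\phi-\nu\Delta v .$$
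We call $\phi$ a *bump* if $v\in W^{2,\infty}(\Omega)$. A *bump system* in a ball $Q\Subset\Omega$ is a finite or countable family $(\phi_i)_{i\in I}$ of bumps on pairwise disjoint balls in $Q$ whose *size*
$$\sum_{i\in I}\big(\|\phi_i\|_{W^{2,\infty}}+\|v_i\|_{W^{2,\infty}}\big)$$
is finite.

For a bump system, $\phi,F,v,z$ denote the sums over $I$, and $\phi_\Sigma,v_\Sigma$ the sums over $\Sigma\subset I$. The function $v_i$ is positive on the ball of $\phi_i$ and zero elsewhere. Multiplying $\phi_i$ by a positive number multiplies $F_i,v_i,z_i$ by the same number. The definitions give, a.e. in $\Omega$,
$$-\Delta\phi=v-F,\qquad\nu vF=\tfrac12\phi^2+\tfrac\nu2v^2 . \tag{3.1}$$
The second identity follows from $v(v-2F)=(\Delta\phi)^2-F^2=-\phi^2/\nu$.

*Example 3.2* Let $s=1-|x-x_1|^2/r^2$ on $B_r(x_1)\Subset\Omega$. Then $\phi=s^2$ and $\phi=e^{-1/s}$, extended by zero, are bumps. Indeed, $v$ is smooth inside the ball. Near the sphere $\Delta\phi>0$, and $\phi/\Delta\phi$ is smooth up to the sphere. There
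$$v=\Delta\phi\,\Big[\big(1+\nu^{-1}(\phi/\Delta\phi)^2\big)^{1/2}-1\Big]. \tag{3.2}$$
For $\phi=s^2$, the function $v$ vanishes to fourth order on the sphere. In this case $\Delta\phi$ jumps from $8/r^2$ to $0$ across the sphere, so $\Delta\phi\notin H^1(\Omega)$. For $\phi=e^{-1/s}$, all of $\phi,F,v,z$ belong to $C_c^\infty(\Omega)$.

The next computation expands the objective with the adjoint state $\nu v$, as in the global optimality arguments of [1, 5]. The choice of $F$ turns the result into a sum of squares.

**Lemma 3.3** *Consider a bump system in $Q$, and let $f\in L^2(\Omega)$ satisfy $f=-F$ on $Q$. Let $0\le y\in H^2(\Omega)$ and $u\in L^2(\Omega)$ satisfy $-\Delta y=u+f$ a.e. on $\Omega^+=\{y>0\}$. Then*
$$\int_\Omega\Big(\tfrac12y^2-zy+\tfrac\nu2u^2\Big)=\int_{\Omega^+}\Big(\tfrac12(y-\phi)^2+\tfrac\nu2(u-v)^2\Big)+\tfrac\nu2\int_{\Omega\setminus\Omega^+}u^2 . \tag{3.3}$$
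*This quantity vanishes if and only if $(y,u)=(\phi_\Sigma,v_\Sigma)$ for some $\Sigma\subset I$.*

*Proof* We have $vf=-vF$, and $\Delta y=0$ a.e. outside $\Omega^+$. Integration by parts gives
$$\int_\Omega zy=\int_\Omega(\phi y-\nu v\Delta y)=\int_{\Omega^+}(\phi y+\nu vu-\nu vF).$$
Now (3.3) follows from (3.1).

The right-hand side of (3.3) vanishes exactly when $y=\phi$ on $\Omega^+$ and $u=v\chi_{\Omega^+}$. In that case $\Omega^+$ lies in the union of the balls. By continuity, its intersection with each ball is both open and relatively closed. Hence $\Omega^+$ is a union of some of the balls. The converse is immediate. ∎

Suppose that $v\le b$, and take $d=(-F,z)$. By (2.1) and (3.1), $v_\Sigma$ has state $\phi_\Sigma$. Lemma 3.3 shows that the global solutions of $(\mathcal P)$ are exactly the controls $v_\Sigma$, with optimal value $\frac12\|z\|^2$. For the subproblems this has the following consequence.

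**Theorem 3.4** *For every $m\in\mathbb N$ there are $f,y_d\in C^m_c(\Omega)$ and $\theta>0$ such that $(\mathcal P_\alpha)$ has at least $2^{\alpha^{-\theta}}$ local solutions for all sufficiently small $\alpha>0$.*

*Proof* For $\phi=e^{-1/s}$ on a ball of radius $r\le1$, the $C^{m+2}$ norms of $\phi$ and $v$ are bounded by a constant times a power of $1/r$. To see this, rescale to the unit ball. Near the sphere use (3.2). Elsewhere, the rescaled radicand $r^4F^2$ has bounded derivatives and is at least $cr^4$.

Choose disjoint balls $B_{r_i}(x_i)$, with $r_i=c\,i^{-2}$, in a ball $Q\Subset\Omega$. Put on them multiples $\phi_i$ of this bump with heights $h_i=\phi_i(x_i)=c'i^{-\gamma}$. If $\gamma$ is large and $c'$ is small, then $v\le b$ and $d=(-F,z)\in C_c^m(\Omega)^2$.

Fix $k$. For $\Sigma\subset\{1,\dots,k\}$, let $\mathcal C_\Sigma$ consist of those $u\in U_{ad}$ for which $y=S(u+f)$ satisfies
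$$y(x_i)\ge h_i/2\quad(i\in\Sigma),\qquad y(x_i)\le h_i/2\quad(i\le k,\ i\notin\Sigma).$$
This set is weakly sequentially closed and contains $v_\Sigma$. Let $u$ minimize $j_{d,\alpha}$ on it. Comparison with $v_\Sigma$ bounds $\|u\|$ independently of $k$, $\Sigma$ and small $\alpha$. Lemma A.3 then gives
$$j_d(u)-\tfrac12\|z\|^2\le C\alpha^{1/6}.$$

Suppose that $y(x_i)=h_i/2$ for some $i\le k$. Both $y$ and $\phi$ are bounded in $C^{0,1/2}(\bar\Omega)$. Thus $y>0$ and $\phi-y\ge h_i/4$ on a ball of radius $ch_i^2$ about $x_i$. By (3.3),
$$j_d(u)-\tfrac12\|z\|^2\ge c\,h_k^{2n+2}.$$
If $C\alpha^{1/6}<c\,h_k^{2n+2}$, all inequalities defining $\mathcal C_\Sigma$ are therefore strict at $u$. We obtain $2^k$ distinct local solutions of $(\mathcal P_\alpha)$. The assertion follows for any positive $\theta<1/(12\gamma(n+1))$. ∎

### 3.2 Insertion into a given problem

We now place a bump system inside the contact set of a given solution. A surrounding shell of strict contact separates it from the rest of the problem.

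**Proposition 3.5** *Let $\mathcal B$ be a control ball and let $O\subset W(\mathcal B)$ be open and nonempty. There are smooth data $(\hat f,\hat y_d)$, a pair $(\bar y,\bar u)$ and a ball $Q\Subset\Omega$ with the following property. For every bump system in $Q$ of sufficiently small size, $d=(\hat f-F,\hat y_d+z)$ belongs to $O$, and*
$$M(d,\mathcal B)=\{\bar u+v_\Sigma:\Sigma\subset I\}.$$
*The state of $\bar u+v_\Sigma$ is $\bar y+\phi_\Sigma$.*

*Proof* We may assume that $O$ is bounded. The elements of $M(d,\mathcal B)$, $d\in O$, are then local solutions with uniformly bounded norms. So Lemma 2.4 applies to all of them with one constant $C_0$.

(i) *A solution with strict contact* By Lemmas A.2 and 2.3, there are smooth data $d^0=(f^0,y_d^0)\in O$ such that $G(f^0+C_0)$ is negative somewhere and $M(d^0,\mathcal B)=\{\bar u\}$. Let $\bar y$ and $\bar\xi$ be the state and the multiplier of $\bar u$. Then $\bar\xi\ne0$, since otherwise
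$$0\le\bar y=G(f^0+\bar u)\le G(f^0+C_0).$$

(ii) *A ball of contact* Almost everywhere on $\{\bar\xi>0\}$ we have $\bar y=\bar u=\Delta\bar y=0$ and $f^0=-\bar\xi<0$. Choose a density point $x_0$ of this set with $\bar y(x_0)=0$ and $f^0(x_0)<0$. Write $B_r=B_r(x_0)$, and choose $\kappa>0$ such that $f^0\le-2\kappa$ near $x_0$.

The functions $\bar u$ and $\Delta\bar y$ are bounded. The density property and (2.3) therefore give, as $r\to0$,
$$\|\bar u\|_{L^\infty(B_r)}\to0,\qquad\|\Delta\bar y\|_{L^2(B_r)}=o(r^{n/2}).$$
Let $h\ge0$ be the harmonic function in $B_r$ with boundary values $\bar y$. By scaling,
$$\|\bar y-h\|_{L^\infty(B_r)}\le Cr^{2-n/2}\|\Delta\bar y\|_{L^2(B_r)}=o(r^2).$$
In particular $h(x_0)=o(r^2)$, and Harnack's inequality gives $\sup_{B_{r/2}}\bar y=o(r^2)$. Since $\bar u+f^0\le-\kappa$ near $x_0$, Lemma A.1 shows that $\bar y=0$ on $B_{r/4}$ for small $r$. On that ball $\bar\xi\ge\kappa$, and hence $\bar u=0$.

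Fix $R>0$ such that $B_{6R}\Subset\Omega$, $C_0(3R)^{1/2}<\kappa$, and
$$\bar y=\bar u=0,\qquad f^0\le-2\kappa\qquad\text{on }B_{6R}.$$

(iii) *The new data* Let $\mathcal B'\subset\mathcal B$ be a closed ball of positive radius centered at $\bar u$. By Lemma 2.1 and (2.3), there is $\eta>0$ with the following property. If $\|d-d^0\|\le\eta$, then $d\in O$, and every $u\in M(d,\mathcal B)$, with state $y$, satisfies
$$u\in\mathcal B',\qquad|u|\le\kappa\quad\text{and}\quad y\le\frac{\kappa R^2}{8n}\quad\text{on }B_{3R}. \tag{3.4}$$
Choose first $\rho\in(0,R/2)$ and then $\sigma\in(0,\rho/2)$ so small that
$$\|y_d^0\|_{L^2(B_{2\rho})}\le\frac\eta4,\qquad\|f^0\|_{L^2(B_\sigma)}\le\frac\eta4,\qquad G\chi_{B_\sigma}\le\frac{\rho^2}{8n}.$$
Let $\zeta_r\in C_c^\infty(B_r)$ take values in $[0,1]$ and equal $1$ on $B_{r/2}$. Set
$$\hat f=(1-\zeta_\sigma)f^0,\qquad\hat y_d=(1-\zeta_{2\rho})y_d^0,\qquad Q=B_{\sigma/2}.$$

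For a sufficiently small bump system in $Q$, the data $d=(f,y_d)=(\hat f-F,\hat y_d+z)$ satisfy $\|d-d^0\|\le\eta$, and every $\bar u+v_\Sigma$ belongs to $\mathcal B\cap U_{ad}$. We have $f=-F$ on $Q$, $f\le0$ on $B_{6R}$, and $f=f^0$ outside $B_\sigma$. By (2.1) and (3.1), the state of $\bar u+v_\Sigma$ is $\bar y+\phi_\Sigma$.

(iv) *The separating shell* Let $u\in M(d,\mathcal B)$ have state $y$. By (3.4), $u+f\le-\kappa$ on $B_{3R}\setminus B_\sigma$. Lemma A.1, with radius $R/2$, shows that $y=0$ on $B_{2R}\setminus B_R$.

In $B_R$ we have $-\Delta y=(u+f)\chi_{\{y>0\}}\le\kappa\chi_{B_\sigma}$. The maximum principle gives
$$y\le\kappa\,G\chi_{B_\sigma}\le\frac{\kappa\rho^2}{8n}\qquad\text{on }B_{2R}.$$
A second application of Lemma A.1, with radius $\rho/2$, gives $y=0$ on $B_{2R}\setminus B_\rho$.

(v) *Splitting the objective* Let $y_{\rm in}=y\chi_{B_R}$ and $y_{\rm out}=y-y_{\rm in}$, and split $u$ in the same way. By (iv), both parts of $y$ belong to $H^2(\Omega)$. Since $f^0<0$ on $B_R$, (2.1) gives $y_{\rm out}=S(u_{\rm out}+f^0)$. Moreover $u_{\rm out}\in\mathcal B'\cap U_{ad}$, because $\bar u=0$ on $B_R$ and $a<0<b$.

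We have $y_d=z$ where $y_{\rm in}\ne0$, and $y_d=y_d^0$ where $y_{\rm out}\ne0$. Consequently
$$j_d(u)=\tfrac12\big(\|y_d\|^2-\|y_d^0\|^2\big)+j_{d^0}(u_{\rm out})+\int_\Omega\Big(\tfrac12y_{\rm in}^2-zy_{\rm in}+\tfrac\nu2u_{\rm in}^2\Big).$$
The second term is at least $j_{d^0}(\bar u)$, with equality only for $u_{\rm out}=\bar u$. By Lemma 3.3 the third term is nonnegative, and it vanishes only if $u_{\rm in}=v_\Sigma$ for some $\Sigma$. The same formula holds for each control $\bar u+v_\Sigma$, and these controls attain both lower bounds. They are therefore exactly the minimizers. ∎

**Theorem 3.6** *The smooth data for which the set of global solutions of $(\mathcal P)$ is homeomorphic to the Cantor set are dense in $D$.*

*Proof* Apply Proposition 3.5 with $\mathcal B=L^2(\Omega)$ and any nonempty open set $O$. Use infinitely many bumps of the form $e^{-1/s}$, with amplitudes decreasing so fast that the sums converge in $C^\infty(\bar\Omega)$. The map $\Sigma\mapsto\bar u+v_\Sigma$ is a continuous injection of the compact space $\{0,1\}^{\mathbb N}$ into $L^2(\Omega)$, hence a homeomorphism onto the solution set. ∎

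## 4 The penalty method for generic data

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ as $t\to0$. In our main result, $\omega_1$ may tend to zero arbitrarily fast and $\omega_2$ arbitrarily slowly. Quadratic growth corresponds to $\omega_1(t)=t^2$.

**Theorem 4.1** *Assume the setting of Sect. 1, with the regularization and $\varepsilon(\cdot)$ fixed, and let $\omega_1,\omega_2$ be moduli. For generic $d\in D$, the set $\mathcal L$ of local solutions of $(\mathcal P)$ has the following properties.*

(i) *The set $\mathcal L$ is countable and consists of strict local solutions. There is exactly one global solution $u^*$, with state $y^*$.*

(ii) *No point of $\mathcal L$ is isolated. For no $u\in\mathcal L$ is there $c>0$ such that*
$$j_d(w)\ge j_d(u)+c\,\omega_1(\|w-u\|)\qquad\text{for all }w\in U_{ad}\setminus\{u\}\text{ near }u. \tag{4.1}$$

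(iii) *The closure $\bar{\mathcal L}$ is uncountable. In every neighborhood of each of its points, the number of local solutions of $(\mathcal P_\alpha)$ tends to infinity as $\alpha\to0$.*

(iv) *The global solutions of $(\mathcal P_\alpha)$ converge to $u^*$. However, there is a sequence $\alpha_k\to0$ such that every globally optimal pair $(y_k,u_k)$ of $(\mathcal P_{\alpha_k})$ satisfies*
$$\|y_k-y^*\|\ge\omega_2(\alpha_k),\qquad\|u_k-u^*\|\ge\omega_2(\alpha_k).$$
*On no interval $(0,\alpha_0]$ is there an $L^2$-continuous selection of global solutions of $(\mathcal P_\alpha)$.*

*Proof* Let $\mathfrak B$ consist of $L^2(\Omega)$ and the control balls with rational radii and centers in a fixed countable dense subset of $U_{ad}$.

(i) *Strictness* By Lemma 2.3, for generic $d$ all the sets $M(d,\mathcal B)$, $\mathcal B\in\mathfrak B$, are singletons. Each $u\in\mathcal L$ is an interior minimizer on arbitrarily small balls from $\mathfrak B$. It is then the only minimizer on them, and these balls are wells. This proves (i).

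(ii) *Isolation and growth* For $\mathcal B\in\mathfrak B$ and $k\in\mathbb N$, let $W_k(\mathcal B)$ consist of those $d\in W(\mathcal B)$ with the following two properties:

- $\mathcal B$ contains two disjoint wells for $d$;
- there are distinct $u^0,u^1\in\mathcal B\cap U_{ad}$ with
$$j_d(u^i)<\min_{\mathcal B\cap U_{ad}}j_d+\tfrac1k\,\omega_1\big(\tfrac12\|u^1-u^0\|\big),\qquad i=0,1. \tag{4.2}$$

This set is open by Lemma 2.1. It contains every $d\in W(\mathcal B)$ for which $M(d,\mathcal B)$ has exactly two elements. By Proposition 3.5, applied with one bump, it is dense in $W(\mathcal B)$. Thus a generic $d$ lies in none of the nowhere dense sets $W(\mathcal B)\setminus W_k(\mathcal B)$.

Let $u\in\mathcal L$, and let $\mathcal B$ be one of the small wells from (i). It contains two disjoint wells, hence a local solution different from $u$. So $u$ is not isolated. Also, one of the points in (4.2) is at distance at least $\frac12\|u^1-u^0\|$ from $u$. For $k>1/c$ this rules out (4.1) on $\mathcal B$.

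(iii) *Local solutions of the subproblems* The set $\bar{\mathcal L}$ is nonempty, complete and without isolated points, so it is uncountable. Every neighborhood of one of its points contains infinitely many strict local solutions. It therefore contains any prescribed number of disjoint wells. For small $\alpha$, each of these wells contains a local solution of $(\mathcal P_\alpha)$.

(iv) *Global solutions of the subproblems* Convergence follows from (i) and Lemma 2.1. Say that $d$ has property $(E_k)$ if there is $\alpha\in(0,1/k)$ such that:

- all optimal pairs of $(\mathcal P_\alpha)$ differ from all optimal pairs of $(\mathcal P)$ by at least $\omega_2(\alpha)$ in both components;
- there is no continuous selection of global solutions on $(0,\alpha]$.

It suffices to show that every nonempty open set $O\subset D$ contains a nonempty open set of data with property $(E_k)$. We start from two tied solutions and perturb the data so that $(\mathcal P)$ and $(\mathcal P_\alpha)$ prefer different ones.

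Apply Proposition 3.5 with $\mathcal B=L^2(\Omega)$ and a single bump $\phi$ that is a multiple of $s^2$. This gives $d^*=(f,y_d)\in O$ with exactly two optimal pairs,
$$(y^0,u^0)\qquad\text{and}\qquad(y^1,u^1)=(y^0+\phi,u^0+v).$$
Put $\varrho=\frac14\min(\|\phi\|,\|v\|)$. Let $\mathcal B_i$ be the control ball of radius $\varrho$ about $u^i$, and let
$$N_i=\{(y,u):\|y-y^i\|<\varrho,\ \|u-u^i\|<\varrho\}.$$
By Lemma 2.1, there are an open neighborhood $O^*\subset O$ of $d^*$ and $\alpha\in(0,1/k)$, with $\omega_2(\alpha)\le\varrho$, such that:

(a) for $d\in O^*$ and $0\le\beta\le\alpha$, all globally optimal pairs of $(\mathcal P_\beta)$ lie in $N_0\cup N_1$;

(b) the pairs belonging to $M_\alpha(d^*,\mathcal B_i)$ lie in $N_i$.

We keep this $\alpha$ fixed. Let $Y^i$ be the set of penalized states belonging to $M_\alpha(d^*,\mathcal B_i)$. It is compact in $L^2(\Omega)$ by Lemma 2.1. Hence the closed convex hull $Z$ of $Y^1-Y^0$ is compact. By (b), $Z$ lies within distance $\|\phi\|/2$ of $\phi$, so $0\notin Z$.

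By (b), the controls $u_\alpha^i\in M_\alpha(d^*,\mathcal B_i)$ are local solutions of $(\mathcal P_\alpha)$. They have the form $P_{[a,b]}(p/\nu)$, with adjoint states $p$ bounded in $V$. Since $\max_\varepsilon(0,\cdot)$ is Lipschitz continuous, the right-hand side of
$$-\Delta(y^1_\alpha-y^0_\alpha)=u^1_\alpha-u^0_\alpha+\tfrac1\alpha\big(\max\nolimits_\varepsilon(0,-y^1_\alpha)-\max\nolimits_\varepsilon(0,-y^0_\alpha)\big)$$
is bounded in $H^1(\Omega)$, uniformly over these controls. The bound passes to convex combinations and to $L^2$ limits. Thus $\Delta q\in H^1(\Omega)$ for every $q\in Z$. But $\Delta\phi\notin H^1(\Omega)$, so $Z$ does not meet the line $\mathbb R\phi$.

By separation there is $e\in L^2(\Omega)$ with $(e,\phi)=0$ and $(e,q)\ge2$ on $Z$. After subtracting a small positive multiple of $\phi$ from $e$, we have
$$(e,\phi)<0,\qquad(e,q)\ge1\quad\forall q\in Z. \tag{4.3}$$

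Let $d_t=(f,y_d+te)$. For $\beta\in\{0,\alpha\}$ put
$$m^i_\beta(t)=\min_{u\in\mathcal B_i\cap U_{ad}}\big[j_{d^*,\beta}(u)-t(e,S_\beta(u+f))\big],\qquad\mu_\beta=m^1_\beta-m^0_\beta .$$
The bracket differs from $j_{d_t,\beta}(u)$ by a constant independent of $u$. Let $y_t$ be the state of a minimizer for $m^i_\alpha(t)$. Then
$$m^i_\alpha(0)-t(e,y_t)\le m^i_\alpha(t)\le m^i_\alpha(0)-\max_{y\in Y^i}t(e,y).$$
By Lemma 2.1, $\operatorname{dist}(y_t,Y^i)\to0$ as $t\to0$. The upper bound is therefore exact up to $o(t)$. The same argument applies to $\beta=0$, with $\{y^i\}$ in place of $Y^i$. We obtain
$$\mu_0(t)=-t(e,\phi)+o(t),\qquad\mu_\alpha(t)=\mu_\alpha(0)-t(e,q_t)+o(t),\qquad q_t\in Z .$$

Choose the sign of $t$ so that $t\mu_\alpha(0)\le0$. For small $t\ne0$ we have $d_t\in O^*$, and (4.3) gives
$$t\mu_\alpha(t)<0<t\mu_0(t).$$
By (a), there is $i\in\{0,1\}$ such that, for the data $d_t$, all optimal pairs of $(\mathcal P)$ lie in $N_i$ and all those of $(\mathcal P_\alpha)$ lie in $N_{1-i}$. By Lemma 2.1 this remains true on an open neighborhood of $d_t$ in $O^*$.

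For data in that neighborhood, both errors are at least $2\varrho\ge\omega_2(\alpha)$. By (a), a continuous selection on $(0,\alpha]$ would stay in one of the disjoint closed balls $\mathcal B_0,\mathcal B_1$. Yet it lies in $\mathcal B_{1-i}$ at $\beta=\alpha$ and, by Lemma 2.1, in $\mathcal B_i$ for small $\beta$. This proves $(E_k)$. ∎

*Remark 4.2* (i) By Theorem 4.1(iii), each point of $\bar{\mathcal L}$ is a limit of local solutions of $(\mathcal P_\alpha)$ as $\alpha\to0$. For generic data, the outer algorithm of [6] thus has uncountably many possible limits that are not local solutions of $(\mathcal P)$, even if it computes a local solution in every step.

(ii) Local solutions of $(\mathcal P_\alpha)$ solve its first order system. Consider any iteration in function space that leaves all solutions of this system fixed. For generic data, its radius of convergence about a global solution tends to zero with $\alpha$.

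(iii) The topology of $D$ enters through the cutoffs in Proposition 3.5, which are small in $L^2$ but not in $L^\infty$. We claim neither density nor genericity in $L^\infty$ or $C^m$. The theorem does not contradict the rates observed in [6] for particular data on a fixed mesh.

## 5 General obstacles

Step (i) of Proposition 3.5 used the fact that the zero obstacle meets the boundary values. We now show that contact anywhere in $\Omega$ has the same consequences. Let $\psi\in H^2(\Omega)$ with $\psi\le0$ on $\partial\Omega$. Replace $K$ by $K_\psi=\{w\in V:w\ge\psi\}$, and replace $-y$ by $\psi-y$ in the penalty term of (1.1).

**Theorem 5.1** *Let $U_{ad}=L^2(\Omega)$, and fix $\psi$ and moduli $\omega_1,\omega_2$. For generic $d\in D$, assertion* (i) *of Theorem 4.1 holds. Every local solution whose state touches $\psi$ at a point of $\Omega$ is non-isolated and violates (4.1) for every $c>0$. If the globally optimal state touches $\psi$ in $\Omega$, assertion* (iv) *holds as well.*

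*Proof* Replace $(y,f,y_d)$ by $(y-\psi,f+\Delta\psi,y_d-\psi)$. This translates $D$ and gives a problem with zero obstacle and boundary values $-\psi\ge0$. The results of Sect. 2 hold for it with the same proofs.

Let $W'(\mathcal B)$ be the set of $d\in W(\mathcal B)$ such that $\xi\ne0$ for every element of $M(d,\mathcal B)$. It is open by Lemma 2.1. For $O\subset W'(\mathcal B)$, step (i) of Proposition 3.5 needs only Lemma 2.3. The other steps do not use the boundary values. So the proposition holds for such $O$, and so do the arguments for Theorem 4.1(ii) and (iv), with $W'$ in place of $W$.

Generic data avoid the nowhere dense sets $\partial W'(\mathcal B)$ and have a unique minimizer on each $\mathcal B\in\mathfrak B$. It remains to show that, for $d$ in the open set $W(\mathcal B)\setminus\overline{W'(\mathcal B)}$, some element of $M(d,\mathcal B)$ has a state that is positive throughout $\Omega$.

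For such $d$ there is $u\in M(d,\mathcal B)$ with $\xi=0$. Its state $y$ is a local, and hence the unique, minimizer of the strictly convex functional
$$\tfrac12\|w-y_d\|^2+\tfrac\nu2\|\Delta w+f\|^2 \tag{5.1}$$
over the nonnegative $w\in H^2(\Omega)$ with the given boundary values.

Suppose that $y(x_0)=0$ for some $x_0\in\Omega$. Let $\Gamma\in L^2(\Omega)\setminus L^\infty(\Omega)$ be the Green function with pole $x_0$. Replacing $f$ by $f-t\Gamma$, with $t>0$, adds $\nu t\,w(x_0)$ and a constant to (5.1). The minimizer is therefore still $y$, and its control becomes $u+t\Gamma$.

For small $t$ the new data lie in the same open set. The preceding argument then shows that $u+t\Gamma$ is a local solution for them. By Lemma 2.4, both $u$ and $u+t\Gamma$ are bounded, which is a contradiction. ∎

## Appendix

The first lemma is the classical nondegeneracy property; see [3].

**Lemma A.1** *Let $y=S(g)$, $B_r(x)\subset\Omega$ and $\kappa>0$. If $g\le-\kappa$ a.e. in $B_r(x)$ and $y\le\kappa r^2/(2n)$ on $\partial B_r(x)$, then $y(x)=0$.*

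*Proof* Let $q=\kappa|\cdot-x|^2/(2n)$. On the open set $\{y>q\}\cap B_r(x)$ we have $\Delta(y-q)=-g-\kappa\ge0$, and $y-q\le0$ on its boundary. By the maximum principle this set is empty. ∎

**Lemma A.2** *For every $c\in\mathbb R$, the functions $f$ for which $G(f+c)$ is negative somewhere form a dense open subset of $L^2(\Omega)$.*

*Proof* Openness follows from the continuity of $G:L^2(\Omega)\to C(\bar\Omega)$. For density it suffices to approximate bounded $f$. Let $\delta=\operatorname{dist}(\cdot,\partial\Omega)$. The uniform exterior ball condition gives $G(f+c)\le C\delta$.

Choose $x_0\in\partial\Omega$ near which the boundary, and hence $\delta$, is of class $C^{1,1}$. Let $\zeta$ be a smooth cutoff with small support that equals $1$ near $x_0$, and set
$$w=\zeta\,\delta\,\big|\log|x-x_0|\big|^{1/3}.$$
On the support of $\zeta$ we have
$$|\nabla^2w|\le C|x-x_0|^{-1}\big|\log|x-x_0|\big|^{-2/3}.$$
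This bound is square integrable because $n\ge2$, so $w\in H^2(\Omega)\cap V$. For every $t>0$, the function $G(f+t\Delta w+c)=G(f+c)-tw$ is negative in $\Omega$ near $x_0$. ∎

The exponent in the last lemma is not optimal, but it covers all three regularizations.

**Lemma A.3** *For $g$ in a bounded subset of $L^2(\Omega)$ and small $\alpha$, we have $\|S_\alpha(g)-S(g)\|_V\le C\alpha^{1/6}$.*

*Proof* Put $y_\alpha=S_\alpha(g)$ and $\xi_\alpha=\alpha^{-1}\max_\varepsilon(0,-y_\alpha)$. The constants $c_\alpha=\alpha^{-1}\max_\varepsilon(0,0)$ are bounded. Test the equation with $\xi_\alpha-c_\alpha\in V$. Since $(\nabla y_\alpha,\nabla\xi_\alpha)\le0$, we obtain $\|\xi_\alpha-c_\alpha\|\le\|g+c_\alpha\|$. So $\xi_\alpha$ is bounded in $L^2(\Omega)$.

For bounded $\varepsilon$, each regularization satisfies $\max_\varepsilon(0,r)\ge c\min(r,r^3)$ for $r\ge0$. Hence
$$y_\alpha^-:=\max(0,-y_\alpha)\le C\big(\alpha\xi_\alpha+(\alpha\xi_\alpha)^{1/3}\big),\qquad\|y_\alpha^-\|\le C\alpha^{1/3}.$$
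For small $\alpha$ we also have $y_\alpha\le\alpha$ wherever $\xi_\alpha>0$. With $y$ and $\xi$ as in (2.1), it follows that
$$\|\nabla(y-y_\alpha)\|^2=(\xi-\xi_\alpha,y-y_\alpha)\le(\xi,y_\alpha^-)+(\xi_\alpha,y_\alpha)\le C\alpha^{1/3}.\qquad∎$$

## References

1. Ahmad Ali, A., Deckelnick, K., Hinze, M.: Global minima for optimal control of the obstacle problem. *ESAIM Control Optim. Calc. Var.* **26**, 64 (2020)
2. Barbu, V.: Optimal Control of Variational Inequalities. Pitman, Boston (1984)
3. Caffarelli, L.A.: The obstacle problem revisited. *J. Fourier Anal. Appl.* **4**, 383–402 (1998)
4. Christof, C., Hafemeyer, D.: On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields* **12** (2022). arXiv:2007.08250
5. Christof, C., Wachsmuth, G.: On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization* **70** (2021). arXiv:1906.09065
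6. Hintermüller, M., Kopacka, I.: A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs. *Comput. Optim. Appl.* **50**, 111–145 (2011)
7. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. SIAM, Philadelphia (2000)
8. Kunisch, K., Wachsmuth, D.: Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM Control Optim. Calc. Var.* **18**(2), 520–547 (2012)
9. Kunisch, K., Wachsmuth, D.: Path-following for optimal control of stationary variational inequalities. *Comput. Optim. Appl.* **51**, 1345–1373 (2012)
10. Meyer, C., Thoma, O.: A priori finite element error analysis for optimal control of the obstacle problem. *SIAM J. Numer. Anal.* **51**(1), 605–628 (2013)
11. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)
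12. Pighin, D.: Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485 (2020)
13. Schiela, A., Wachsmuth, D.: Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM Math. Model. Numer. Anal.* **47**(3), 771–787 (2013)
14. Stechkin, S.B.: Approximation properties of sets in normed linear spaces (in Russian). *Rev. Math. Pures Appl.* **8**, 5–18 (1963)
15. Zamfirescu, T.: The nearest point mapping is single valued nearly everywhere. *Arch. Math.* **54**, 563–566 (1990)
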